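# Satisfiability and Solvability of Constrained Horn Clauses on Algebraic Data Types: A Terminating Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to transform Constrained Horn Clauses (CHCs) on Algebraic Data Types (ADTs) into CHCs on integers and booleans. De Angelis, Fioravanti, Pettorossi, and Proietti proved that their ADT removal algorithm preserves satisfiability in both directions, provided that it terminates and that its steps meet two side conditions. We give an algorithm that needs none of these provisos and runs in polynomial time. First, we show that, after a flattening step that adds a library of auxiliary predicates, their transformation rules always remove all ADTs with every side condition fulfilled. This step encodes data by integers, and we prove that any such encoding can destroy *solvability*, that is, the existence of a model definable in linear integer arithmetic. A second step, which lies outside the rules, restores solvability. For any fixed sound system of satisfiability certificates that can be checked in coNP, the output is solvable if and only if the input has a certificate. If solutions may use congruences, the least sizes of solutions and certificates are polynomially related. In particular, every sound ADT removal algorithm, even a partial and incomplete one, can be replaced by a polynomial-time, sound, and complete algorithm that makes exactly the same inputs solvable. The results concern the existence and size of solutions, not the time needed to find them.

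## 1 Introduction

Many program verification problems can be stated as satisfiability problems for *Constrained Horn Clauses* (CHCs). A CHC solver usually establishes satisfiability by exhibiting a *solution*, that is, a model defined by formulas of the constraint theory. Clauses that have a solution are called *solvable*. For programs on *Algebraic Data Types* (ADTs), such as lists and trees, the models of interest often need inductive definitions, and then this way of proving satisfiability fails.

The transformational approach [2,3] tries to remove the ADTs first, so that the solver only has to deal with Linear Integer Arithmetic (LIA) and booleans. A transformation is *sound* if satisfiability of its output implies satisfiability of its input, and *complete* if the converse holds. The main result of De Angelis et al. [3] concerns an algorithm $\mathcal R$ based on folding, unfolding, and differential replacement. If $\mathcal R$ terminates, it is sound. If, in addition, its steps fulfill two conditions called (E) and (F), it is complete.

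Termination is left open in [3], whose conclusions state that undecidability rules out a sound and complete ADT removal algorithm that always terminates. Related algorithms restrict the input [2,4], give up completeness [8], or keep ADT arguments in the output [5].

Undecidability is in fact no obstacle, since the target problem is undecidable too, and it is folklore that data structures can be replaced by Gödel numbers. That observation does not give a substitute for $\mathcal R$, because arithmetized programs need nonlinear invariants even in simple cases [6]. The real problem is to obtain termination and completeness *without losing the solutions* that $\mathcal R$ makes available. We solve this problem as follows.

1. We prove that the hypotheses of the correctness theorem of [3] can always be met. Every set of clauses has a flat form, including a library of auxiliary predicates, from which the rules of [3] remove all ADTs in polynomial time while fulfilling all conditions for soundness and completeness (Theorem 3).

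2. For every sound certificate system $\mathcal V$ checkable in coNP, we give a polynomial-time, sound, and complete ADT removal algorithm $\mathcal S_{\mathcal V}$. Its output is solvable exactly when the input has a certificate, and certificates yield solutions of polynomial size if congruences are allowed. A variant has a polynomial bound on refutations instead (Theorem 2).

3. We deduce that one polynomial-time algorithm produces solvable clauses whenever $\mathcal R$ does, and whenever any other justified use of its rules does. We also determine exactly which classes of inputs an ADT removal algorithm can make solvable (Theorem 4).

The output of $\mathcal S_{\mathcal V}$ contains clauses that describe a search for certificates. We do not claim that current solvers handle these clauses well.

Section 2 shows why encoding data by integers is not enough. Sections 3 and 4 fix the terminology and recall the rules. Section 5 presents the algorithm and proves that it terminates and is sound and complete. Section 6 deals with solutions and refutations, Section 7 compares the algorithm with other methods, and Section 8 discusses related work.

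## 2 A Motivating Example

The following set *Member* of clauses says that a member of a list does not occur in it zero times.

```
1. false :- B=true, N=0, mem(X,L,B), count(X,L,N).
2. mem(X,[],B) :- B=false.
3. mem(X,[Y|L],B) :- B=(X=Y or B1), mem(X,L,B1).
4. count(X,[],N) :- N=0.
5. count(X,[Y|L],N) :- N=ite(X=Y,N1+1,N1), count(X,L,N1).
```

If we define `new(X,B,N) :- mem(X,L,B), count(X,L,N)`, unfold, and fold, we get clauses without lists:

```
6. false :- B=true, N=0, new(X,B,N).
7. new(X,B,N) :- B=false, N=0.
8. new(X,B,N) :- B=(X=Y or B1), N=ite(X=Y,N1+1,N1), new(X,B1,N1).
```

They have the solution $N\ge0\wedge(B\to N\ge1)$.

Suppose that we represent lists by integers instead. Let $\gamma$ be any function that maps the values of each ADT to integer tuples of a fixed length and leaves integers and booleans unchanged. We say that a set $Q$ of clauses without ADTs *encodes* $P$ *through* $\gamma$ if each predicate $p$ of $P$ has a counterpart $\hat p$ such that, for every model $I$ of $Q$, the set $\{p(\bar v)\mid \hat p(\gamma(\bar v))\in I\}$ is a model of $P$. Clause-by-clause Gödel numberings have this property, and so do the catamorphic abstractions of [8, Theorem 1].

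**Proposition 1.** *If $Q$ encodes Member through some $\gamma$, then $Q$ has no model definable in LIA.*

*Proof.* Suppose that it has one. By quantifier elimination, the formula $\varphi(X,\bar Y)$ defining $\widehat{\mathit{mem}}(X,\bar Y,\mathit{true})$ may be taken to be a boolean combination of $t$ linear inequalities and some congruences. Let $m$ be the product of the moduli.

Every model of *Member* contains $\mathit{mem}(x,l,\mathit{true})$ if $x$ occurs in $l$. If $x$ does not occur in $l$, the model contains $\mathit{count}(x,l,0)$ and so, by clause 1, omits $\mathit{mem}(x,l,\mathit{true})$. Hence $\varphi(x,\gamma(l))$ holds if and only if $x$ occurs in $l$.

Take $l=[0,2m,\dots,2tm]$ and let $x$ run through $0,m,2m,\dots,(2t+1)m$. The truth value of $\varphi(x,\gamma(l))$ changes $2t+1$ times. But no congruence changes its value, and each inequality changes at most once. This is a contradiction. ∎

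Thus, no choice of $\gamma$, in any dimension, matches fold/unfold even on this example. Our algorithm will therefore do more than encode data.

## 3 Constrained Horn Clauses

The *basic types* are the integers and the booleans. ADTs are given by finitely many free constructors, and each ADT is assumed to have a value.

A *constraint* is a boolean combination of boolean variables, inequalities $\sum_i\alpha_iX_i+\delta\ge0$, and congruences $\sum_i\alpha_iX_i+\delta\equiv0\pmod m$, where $\alpha_i$, $\delta$, and $m\geq 1$ are integer constants. Other comparisons are abbreviations. The *size* $|x|$ of a syntactic object $x$ is its length, with integers in binary. Satisfiability of constraints is in NP, and a satisfiable constraint has a satisfying valuation of polynomial size [12].

A *clause* has the form $H\leftarrow c,G$, where $c$ is a constraint, $G$ is a conjunction of atoms, taken up to reordering, and $H$ is an atom or *false*. In the latter case the clause is a *goal*. As in [3], the terms of basic type in an atom are distinct variables. Other basic terms abbreviate fresh variables constrained by equalities. A clause *has basic types* if no ADT term occurs in it.

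A *derivation* from a finite set $P$ of clauses is a list of ground instances of its clauses, all with true constraints, where each body atom is the head of an earlier instance. A *refutation* is a derivation that ends with a goal. The derivable atoms form the least model of the clauses that are not goals, and $P$ is *satisfiable* if and only if it has no refutation.

If $P$ has basic types, a *solution* of $P$ assigns to each predicate a constraint on its arguments so that all clauses become valid. Checking a solution is in coNP.

A conjunction $F(X,Y)$ is *total* (respectively, *functional*) from $X$ to $Y$ if in the least model each value of $X$ is related to at least (respectively, at most) one value of $Y$. We write $F(X;Y)$ when both properties hold.

An *input* is a finite set of clauses with its ADT declarations and a possibly empty list of *modes*. A mode states that a predicate is total and functional from certain arguments to the others. As in [3], modes are assumed to be true. We allow them only in order to compare with methods that use them.

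An *ADT removal algorithm* is an algorithm that, whenever it terminates on an input, returns a finite set of clauses with basic types.

**Definition 1.** A *certificate system* is a relation $\mathcal V(P,w)$ in coNP, with $w\in\mathbb N$ written in binary, such that for every input $P$, $\mathcal V(P,w)$ implies that $P$ is satisfiable. We then call $w$ a *certificate* of $P$.

Finite objects are identified with numbers in a standard way. For instance, the transformation of Section 2 together with its solution will count as a certificate of *Member* in Section 7.

## 4 Transformation Rules for Constrained Horn Clauses

We recall the rules of [3]. A *transformation sequence* $P_0\Rightarrow\dots\Rightarrow P_n$ comes with a *level mapping* $\ell$ from predicates to $\mathbb N$ such that no body atom in $P_0$ has a higher level than the head of its clause. We put $\ell(\mathit{false})=\infty$. Totality and functionality refer to $P_0$ together with the definitions introduced so far. Each step applies one of the following rules.

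**(R1) Definition.** Add a clause $\mathit{newp}(X)\leftarrow c,G$, called a *definition*. Here *newp* is fresh, the variables $X$ occur in the body, and the predicates of $G$ occur in $P_0$. The level of *newp* is the greatest level in $G$.

**(R2) Unfolding.** Select a body atom whose predicate occurs in $P_0$. Replace the clause by its resolvents on that atom with the clauses of $P_0$, omitting those with an unsatisfiable constraint.

**(R3) Folding.** Let $H'\leftarrow d,B$ be a variant of a definition. Replace $H\leftarrow c,B\vartheta,G$ by $H\leftarrow c,H'\vartheta,G$, provided that $c$ entails $d\vartheta$ and $\ell(H)\ge\ell(H')$.

**(R4) Clause deletion.** Delete a clause with an unsatisfiable constraint.

**(R5) Functionality.** If $F$ is functional from $X$ to $Y$, replace $F(X,Y),F(X,Z)$ in a body by $Y=Z,F(X,Y)$. Equalities between ADT variables are applied as substitutions.

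**(R6) Totality.** If $F$ is total from $X$ to $Y$, and no variable of $Y$ occurs elsewhere in the clause, delete $F(X,Y)$ from the body.

**(R7) Differential replacement.** Let $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;W)$ be a variant of a definition. Replace $H\leftarrow c,F(X;Y),G$ by $H\leftarrow c,R(V;W),\mathit{diff}(Z),G$, provided that the variables $W$ are fresh, $c$ entails $d$, and $\ell(H)>\ell(\mathit{diff})$.

Correctness depends on three conditions.

**(U)** Every definition used for folding is unfolded, somewhere in the sequence, on an atom that has the level of its head.

**(E)** In each application of R3, $\vartheta$ maps each variable of $(d,B)$ outside $H'$ to a variable that occurs neither in $H,c,G$ nor in the image of another variable of $(d,B)$.

**(F)** In each application of R7, $Z=(T_b,W_b,Y_b)$ lists the basic variables of $X\cup V$, $W$, and $Y$. Moreover, *diff* is functional from $(T_b,W_b)$ to $Y_b$, no variable of $Y$ occurs in $V$ or $d$, and no ADT variable of $Y$ occurs in $H$ or $G$.

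**Theorem 1** ([3, Theorems 1 and 6]). *If (U) holds and $P_n$ is satisfiable, then $P_0$ is satisfiable. If (E) and (F) hold and $P_0$ is satisfiable, then $P_n$ is satisfiable.*

We say that a sequence *removes the ADTs with result* $Q$ if $Q\subseteq P_n$ has basic types and contains all goals of $P_n$ and all clauses of $P_n$ whose head predicate occurs in $Q$. In that case $Q$ and $P_n$ are equisatisfiable, because a model of $Q$ extends to $P_n$ by making all other predicates true.

## 5 An Algorithm for ADT Removal

### 5.1 The ADT removal Algorithm $\mathcal S_{\mathcal V}$

Fix a certificate system $\mathcal V$. The algorithm calls three procedures, once each.

> **Algorithm $\mathcal S_{\mathcal V}$.** *Input*: $P$.
>
> $P^\flat:=\mathit{Flatten}(P)$;
>
> $Q:=\mathit{Eliminate}(P^\flat)$;
>
> **return** $\mathit{Guard}_{\mathcal V}(P,Q)$.

The variant $\mathcal S'_{\mathcal V}$ differs in one goal produced by *Guard*. Our main result is the following.

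**Theorem 2.** *Let $\mathcal V$ be a certificate system. On every input $P$, Algorithms $\mathcal S_{\mathcal V}$ and $\mathcal S'_{\mathcal V}$ terminate in time polynomial in $|P|$ and return clauses with basic types. If $O$ is either output, then:*

1. *$O$ is satisfiable if and only if $P$ is satisfiable.*
2. *$O$ is solvable if and only if $P$ has a certificate. In that case $O$ also has a solution without congruences.*
3. *If $O$ has a solution of size $s$, then $P$ has a certificate of length at most $2s+2$.*

*Moreover:*

4. *From a certificate $w$ of $P$, a solution of $\mathcal S_{\mathcal V}(P)$, with congruences, can be computed in time polynomial in $|P|+|w|$.*
5. *If $P$ has a refutation of size $t$, then $\mathcal S'_{\mathcal V}(P)$ has a refutation of size polynomial in $|P|+t$.*

Termination and Point 1 are proved in Section 5.5, and Points 2–5 in Section 6.

### 5.2 Procedure *Flatten*

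**Codes.** We identify words over $\{1,2,3\}$ with the numbers they denote in base 4, the empty word being 0. Let $u(n)\in\{1,2\}^*$ be the numeral of $n\in\mathbb N$ in bijective base 2. Put $\nu(z)=2z$ for $z\ge0$, $\nu(z)=-2z-1$ for $z<0$, $\nu(\mathit{false})=0$, and $\nu(\mathit{true})=1$. Give each constructor $f$ its own number $\#f$, and define

$$\omega(v)=u(\nu(v))\,3\ \text{ for basic } v,\qquad \omega(f(v_1,\dots,v_r))=u(\#f)\,3\,\omega(v_1)\cdots\omega(v_r).$$

From now on, $\gamma(v)=\omega(v)$ for ADT values and $\gamma(v)=v$ for basic values. Given its type, a value can be recovered by reading its word from left to right. Hence $\gamma$ is injective on each type.

**The library.** The following clauses compute $u$ and the concatenation of words.

$$\begin{array}{ll}
\mathit{num}(0,0). & \mathit{num}(2N+D,\,4C+D)\leftarrow 1\le D\le2,\ \mathit{num}(N,C).\\
\mathit{cat}(A,0,A). & \mathit{cat}(A,\,4B+D,\,4C+D)\leftarrow 1\le D\le3,\ \mathit{cat}(A,B,C).
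\end{array}$$

For a constructor $f$ of arity $r$, the predicate $\mathit{mk}_f(U_1,\dots,U_r,C_r)$ is defined by one clause. Its body sets $C_0$ to the constant $u(\#f)3$ and contains $\mathit{cat}(C_{i-1},E_i,C_i)$ for $i=1,\dots,r$. For an ADT position $i$ it contains $E_i=U_i$. For a basic position it contains $J_i=\nu(U_i)$, $\mathit{num}(J_i,J_i')$, and $E_i=4J_i'+3$. Thus, $\mathit{mk}_f(\gamma(v_1),\dots,\gamma(v_r),n)$ is derivable if and only if $n=\gamma(f(v_1,\dots,v_r))$.

For each ADT and all its constructors $f\ne g$, the library also contains

$$\begin{array}{l}
\mathit{code}(f(\bar X),N)\leftarrow \{\mathit{code}(X_i,U_i)\}_i,\ \mathit{mk}_f(\bar U,N).\\[2pt]
\mathit{eq}(f(\bar X),f(\bar Y),B)\leftarrow B=\big(\bigwedge_j X_j=Y_j\wedge\bigwedge_i B_i\big),\ \{\mathit{eq}(X_i,Y_i,B_i)\}_i.\\[2pt]
\mathit{eq}(g(\bar X),f(\bar Y),B)\leftarrow B=\mathit{false}.
\end{array}$$

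The first two clauses are present for every $f$. Here $i$ ranges over the ADT positions, $j$ ranges over the basic positions, and $U_j$ is $X_j$. There is one predicate *code* and one predicate *eq* for each ADT, and we omit the subscripts.

Finally, for each clause $C$ of $P$ with constraint $c$, the library contains $\mathit{cstr}_C(\mathit{vars}(c))\leftarrow c$. All library predicates are fresh. Atoms whose predicate occurs in $P$ are called *program atoms*.

**Flat clauses.** A *pattern* is an ADT variable or a constructor applied to distinct variables. A *test* is an atom $\mathit{eq}(X,s,B)$, where $s$ is a pattern not containing the variable $X$.

To *bind* a fresh variable $X$ to an ADT term $t$ in a clause, take a fresh variable $B$, add the constraint $B=\mathit{true}$, and proceed as follows.

- If $t$ is a variable, add the test $\mathit{eq}(X,t,B)$.
- If $t=f(t_1,\dots,t_r)$, add the test $\mathit{eq}(X,f(Z_1,\dots,Z_r),B)$ with fresh $Z_1,\dots,Z_r$. Add $Z_j=t_j$ for each basic position $j$, and bind $Z_i$ to $t_i$ for each ADT position $i$.

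The *flat form* of a clause $C$ is obtained in two steps. First, its constraint $c$ is replaced by the atom $\mathit{cstr}_C(\mathit{vars}(c))$. Then each ADT argument $t$ of each program atom, including the head, is replaced by a fresh variable, which is bound to $t$.

In a flat clause, every ADT variable occurs in some test and has at most one occurrence in program atoms. The constraint is satisfiable, since it only gives values to fresh variables.

Procedure *Flatten* returns the set $P^\flat$ of the flat clauses and the library clauses. Library predicates get level 0, and the predicates of $P$ get level 1.

**Lemma 1.** *In the least model, $\mathit{eq}(v,v',b)$ holds if and only if $b$ is the truth value of $v=v'$, and $\mathit{code}(v,n)$ holds if and only if $n=\gamma(v)$. The sets $P$ and $P^\flat$ are equisatisfiable.*

*Proof.* The first two claims follow by structural induction on $v$. Consequently, a valuation makes the constraint and the library atoms of a flat clause true exactly when it satisfies the original constraint, makes the outputs of the tests true, and gives each other fresh variable the value of the term it stands for. Such a valuation yields the same head and the same program atoms as in the original clause. Hence the same program atoms are derivable, and the same goals are violated. ∎

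### 5.3 Procedure *Eliminate*

In a flat clause, ADT values are shared only through tests. The procedure uses R7 to replace each test by a relation between codes. This disconnects the body, and since codes are injective, it loses no information.

**Step 0.** By R1, introduce the following definitions for every ADT $\tau$, every pattern $s$ up to renaming, and every predicate $p$ of $P$.

$$\begin{array}{lll}
D_\tau: & \mathit{rng}_\tau(N)\leftarrow \mathit{code}(X,N) & \text{(level 0)}\\
D_s: & \mathit{diff}_s(\bar T,N,M,B)\leftarrow \mathit{eq}(X,s,B),\ \mathit{code}(X,N),\ \mathit{code}(s,M) & \text{(level 0)}\\
D_p: & \hat p(\bar U)\leftarrow p(\bar X),\ \{\mathit{code}(X_i,U_i)\}_i & \text{(level 1)}
\end{array}$$

Here $\bar T$ lists the basic variables of $s$. In $D_p$, as before, $i$ ranges over the ADT positions and $U_j$ is $X_j$ at the other positions.

**Step 1.** Unfold each $D_\tau$. In every resolvent, fold each *code* atom using the definition $D_{\tau'}$ for its type $\tau'$.

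**Step 2.** Unfold each $D_s$ on its *eq* atom. Each resolvent contains atoms $\mathit{code}(g(\bar X),N)$ and $\mathit{code}(f(\bar Y),M)$, where all variables in $\bar X,\bar Y$ are distinct. Unfold both once.

- If $g=f$, the atoms with ADT arguments form triples $\mathit{eq}(X_i,Y_i,B_i)$, $\mathit{code}(X_i,N_i)$, $\mathit{code}(Y_i,M_i)$. Fold each triple using the definition for the variable pattern of its type.
- If $g\ne f$, they are *code* atoms on pairwise distinct variables. Fold each one as in Step 1.

**Step 3.** Unfold each $D_p$ on its program atom. Transform each resolvent, and each flat goal, as follows.

(a) By R7 with $D_s$, replace every test $\mathit{eq}(X,s,B)$ by $\mathit{code}(X,N)$, $\mathit{code}(s,M)$, $\mathit{diff}_s(\bar T,N,M,B)$, with fresh $N$ and $M$.

(b) Unfold once every atom $\mathit{code}(s,M)$ in which $s$ is not a variable.

(c) Apply R5 until each ADT variable occurs in exactly one *code* atom.

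(d) Fold each program atom $q(\dots)$, together with the *code* atoms of its ADT arguments, using $D_q$. Fold each remaining *code* atom as in Step 1.

For each clause $C$ of $P$, Step 3 produces one clause, which we call $\hat C$. The procedure returns the set $Q$ consisting of the clauses produced by Steps 1–3 and the clauses for *num*, *cat*, $\mathit{mk}_f$, and $\mathit{cstr}_C$.

**Example 1** (*Member*, continued). The flat form of clause 3 is:

```
mem(X,L0,B) :- Z=Y, T0=true, T1=true, T2=true, cstr3(X,Y,B,B1),
    mem(X,L1,B1), eq(L0,[Z|L2],T0), eq(L1,L,T1), eq(L2,L,T2).
```

After substituting the equalities introduced by R5, the clause produced by Step 3 is:

```
mem^(X,N0,B) :- Z=Y, T0=true, T1=true, T2=true, cstr3(X,Y,B,B1),
    mem^(X,N1,B1), mk_cons(Z,N2,M), diff_cons(Z,N0,M,T0),
    diff_var(N1,N,T1), diff_var(N2,N,T2), rng(N0), rng(N2), rng(N).
```

**Theorem 3.** *For every input $P$, Procedure Eliminate constructs in polynomial time a transformation sequence from $P^\flat$ that fulfills (U), (E), and (F) and removes the ADTs with result $Q$. Hence $Q$ and $P$ are equisatisfiable.*

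*Proof.* *Unfolding and (U).* The constraint of each resolvent is trivial, or is that of a flat clause, or is that of a single *eq* clause. All these are satisfiable, so R2 omits nothing and no satisfiability test is needed. Each of $D_\tau$, $D_s$, and $D_p$ is unfolded on an atom of its own level. Thus (U) holds.

*Differential replacement and (F).* In Step 3(a), $F$ is the test, with output $B$, and $R$ is the pair of *code* atoms, with outputs $N,M$. Both are total and functional by Lemma 1. The definition has constraint *true* and level 0, while the head of the clause has level 1 or $\infty$. So R7 applies.

By Lemma 1 and the injectivity of $\gamma$, a true atom $\mathit{diff}_s(\bar t,n,m,b)$ satisfies $b=(n=m)$. Hence $\mathit{diff}_s$ is functional from $(\bar T,N,M)$ to $B$. The only output of $F$ is $B$, which is basic and is not an input of $R$. Thus (F) holds.

*Folding and (E).* The variables of a definition that do not occur in its head are exactly its ADT variables. In Steps 1 and 2, each folded group of atoms is a variant of the body of the definition used, and its ADT variables occur nowhere else in the clause.

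Now consider Step 3. Every ADT variable of a flat clause occurs in a test. So, after (b), it is the first argument of at least one *code* atom. Outside *code* atoms it occurs at most once, as an argument of a program atom in the body. Step (c) is legal because *code* is functional. After (c), the groups folded in (d) are again variants of the bodies of the definitions, and their ADT variables occur nowhere else. Thus (E) holds.

All definitions have constraint *true*. Steps 1 and 2 fold only with definitions of level 0, and the heads in Step 3 have level at least 1. So the other requirements of R3 hold too.

*The result.* Every atom with an ADT argument has been folded in the clauses produced by Steps 1–3, so $Q$ has basic types. It contains all goals and all clauses for the predicates occurring in it. There are linearly many definitions, each has polynomially many resolvents, and each resolvent or goal undergoes polynomially many steps. Equisatisfiability follows from Lemma 1 and Theorem 1. ∎

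For a ground program atom $A=p(\bar v)$, let $\hat A=\hat p(\gamma(\bar v))$, and let $\widehat{\mathit{false}}=\mathit{false}$.

**Lemma 2.** *$Q$ encodes $P$ through $\gamma$. If $P$ has a refutation of size $t$, then $Q$ has one of size polynomial in $|P|+t$.*

*Proof.* Take a ground instance $H\leftarrow c,A_1,\dots,A_k$ of a clause $C$, with $c$ true. Extend its valuation to the flat form as in Lemma 1. Give the output variable of each *code* atom arising in Step 3 the code of the first argument of that atom. The equalities introduced by R5 then hold. We obtain an instance of $\hat C$ with a true constraint, head $\hat H$, and body atoms $\hat A_1,\dots,\hat A_k$.

Its other body atoms are a $\mathit{cstr}_C$ atom, derivable in one step, and atoms of the forms

$$\mathit{mk}_f(\gamma(v_1),\dots,\gamma(v_r),\gamma(v)),\qquad \mathit{rng}_\tau(\gamma(v)),\qquad \mathit{diff}_s(\bar t,\gamma(v),\gamma(v),\mathit{true}).$$

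Here $v=f(v_1,\dots,v_r)$ is a subterm of the given instance. In the third form, $v$ is an instance of $s$, and $\bar t$ lists the values of the basic variables of $s$.

An atom of the first form is derivable in a number of steps linear in the length of $\omega(v)$. An atom of the second or third form follows, by one clause produced in Step 1 or in the case $g=f$ of Step 2, from the first atom and from atoms of its own form for the immediate ADT subterms of $v$. Codes have polynomially many digits. So all these atoms have derivations of size polynomial in $|P|$ and the size of the instance.

Derivable atoms belong to every model of $Q$, which proves the first claim. Translating a refutation instance by instance proves the second. ∎

By Lemma 2 and Proposition 1, the set $Q$ obtained from *Member* is satisfiable but not solvable. The third procedure repairs this.

### 5.4 Procedure *Guard*

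If $P$ is unsatisfiable, it has no certificate. We may therefore require a refutation that uses integers up to $K$ to show also that $P$ has no certificate below a threshold that grows with $K$. This does not affect satisfiability. If a certificate exists, however, it blocks all large values of $K$, and a solution only has to describe a finite part of the least model of $Q$.

To express in LIA that a number is a certificate, we use the following reduction, due to Stockmeyer and Meyer [15].

**Lemma 3.** *From $P$ and $w$ one can compute in polynomial time a list $(r_1,m_1),\dots,(r_k,m_k)$, with $0\le r_j<m_j$, such that $\mathcal V(P,w)$ holds if and only if the residue classes $r_j \bmod m_j$ cover $\mathbb Z$.*

*Proof.* By the Cook–Levin theorem, compute a 3-CNF formula that is unsatisfiable if and only if $\mathcal V(P,w)$ holds. Let an integer $x$ represent the assignment in which the $i$-th variable is true exactly when the $i$-th prime divides $x$. Every assignment is represented. The integers that falsify a given disjunction form a union of residue classes modulo a product of at most three of these primes, and this modulus is polynomially bounded. List all these classes. ∎

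Let $e$ be the number that encodes the text of $P$, and let $L=m_1\cdots m_k$. Define

$$\Phi(e,w,0)=(0,L),\qquad \Phi(e,w,j)=(r_j,m_j)\ \text{ for }1\le j\le k,\qquad \Phi(e,w,j)=(0,0)\ \text{ for } j>k.$$

Fix a deterministic register machine that computes $\Phi$ in polynomial time using the instructions $X:=2X$, $X:=2X+1$, $X:=\lfloor X/2\rfloor$, and tests for zero and parity. Such a machine exists, because these registers can serve as stacks of bits, and stacks simulate a Turing machine with polynomial overhead. The machine depends only on $\mathcal V$.

Its configurations are integer tuples $\bar Y$. Its initial configuration, its steps, and its halting with a given output are described by constraints *init*, *step*, and *halt*, possibly with auxiliary variables. So the graph of $\Phi$ is defined by the following clauses, which we call G0.

$$\begin{array}{l}
\mathit{run}(E,W,I,\bar Y)\leftarrow \mathit{init}(E,W,I,\bar Y).\\
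\mathit{run}(E,W,I,\bar Y')\leftarrow \mathit{step}(\bar Y,\bar Y'),\ \mathit{run}(E,W,I,\bar Y).\\
\mathit{item}(E,W,I,A,M)\leftarrow \mathit{halt}(\bar Y,A,M),\ \mathit{run}(E,W,I,\bar Y).
\end{array}$$

Let $h\ge1$ be the greatest number of variables in a clause of $Q$. The *bounded version* $Q^b$ of $Q$ is obtained by changing each clause as follows.

- Add a fresh variable $K$ as the first argument of every atom.
- Add the constraints $K\ge1$ and $-K\le X\le K$ for every other integer variable $X$.
- If the head is *false*, replace it by $\mathit{err}(K)$.

Procedure *Guard* returns $Q^b$, G0, and the following clauses. All newly named predicates are fresh, and $e$ and $h$ are constants.

$$\begin{array}{ll}
\text{G1.} & \mathit{pow}(0,1).\\
\text{G2.} & \mathit{pow}(A+1,2C)\leftarrow \mathit{pow}(A,C).\\
\text{G3.} & \mathit{rem}(M,0,0)\leftarrow M\ge1.\\
\text{G4.} & \mathit{rem}(M,2X+D,R')\leftarrow 0\le D\le1,\ 0\le R'<M,\\
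& \qquad (R'=2R+D\ \vee\ R'=2R+D-M),\ \mathit{rem}(M,X,R).\\
\text{G5.} & \mathit{clear}(0).\\
\text{G6.} & \mathit{scan}(W,0,X)\leftarrow 0\le X<M,\ \mathit{clear}(W),\ \mathit{item}(e,W,0,0,M).\\
\text{G7.} & \mathit{scan}(W,I+1,X)\leftarrow R\ne A,\ \mathit{scan}(W,I,X),\ \mathit{item}(e,W,I+1,A,M),\ \mathit{rem}(M,X,R).\\
\text{G8.} & \mathit{clear}(W+1)\leftarrow \mathit{scan}(W,I,X),\ \mathit{item}(e,W,I+1,0,0).\\
\text{G9.} & \mathit{false}\leftarrow W\ne W',\ \mathit{clear}(W),\ \mathit{pow}(A,W),\ \mathit{pow}(A,W').\\
\text{G10.} & \mathit{false}\leftarrow \mathit{err}(K),\ \mathit{pow}(hK,U),\ \mathit{pow}(U,W),\ \mathit{clear}(W).
\end{array}$$

In the variant $\mathcal S'_{\mathcal V}$, goal G10 is replaced by

$$\text{G10}'.\quad \mathit{false}\leftarrow \mathit{err}(K),\ \mathit{pow}(W,K),\ \mathit{clear}(W).$$

Goal G9 is never violated by the least model. Its role is to make every solution witness a certificate.

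### 5.5 Termination, soundness, and completeness

**Lemma 4.** *In the output of either algorithm:*

(i) *$\mathit{pow}(a,c)$ is derivable if and only if $a\ge0$ and $c=2^a$;*

(ii) *$\mathit{clear}(w)$ is derivable if and only if $w\ge0$ and $P$ has no certificate smaller than $w$;*

(iii) *if $Q$ is satisfiable, no err atom is derivable, and otherwise $\mathit{err}(K)$ is derivable for all sufficiently large $K$.*

*Proof.* Point (i) is immediate.

For (ii), induction on the binary numeral of $x$ shows that $\mathit{rem}(m,x,r)$ is derivable exactly when $m\ge1$, $x\ge0$, and $r=x\bmod m$. Take the list of Lemma 3 for $w\geq 0$. By G6 and G7, $\mathit{scan}(w,i,x)$ is derivable exactly when $\mathit{clear}(w)$ is derivable, $0\le i\le k$, $0\le x<L$, and $x$ avoids the first $i$ classes. Clause G8 applies only for $i=k$. Since the union of the classes has period $L$, $\mathit{clear}(w+1)$ is derivable exactly when $\mathit{clear}(w)$ is derivable and $w$ is not a certificate. Now use induction on $w$.

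For (iii), erasing $K$ turns a derivation of an *err* atom from $Q^b$ into a refutation of $Q$. Conversely, a refutation of $Q$ gives a derivation of $\mathit{err}(K)$ for every $K\ge1$ that bounds the absolute values of its integers. ∎

*Proof of Theorem 2: termination and Point 1.* Procedure *Flatten* takes polynomial time, and so does *Eliminate* by Theorem 3. Procedure *Guard* makes one pass over $Q$ and inserts the numerals $e$ and $h$ into a fixed set of clauses. In particular, it never evaluates $\mathcal V$. Its output has basic types.

If $P$ is satisfiable, so is $Q$. By Lemma 4(i) and (iii), no goal of the output is violated.

If $P$ is unsatisfiable, so is $Q$, and $P$ has no certificate. Then $\mathit{err}(K)$ is derivable for all large $K$, and $\mathit{clear}(w)$ is derivable for all $w\ge0$. So G10, or G10′, is violated. ∎

## 6 Preserving Solvability

### 6.1 From certificates to solutions

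*Proof of Point 4, and of the existence claims in Point 2.* Let $w$ be a certificate of $P$. Let $(r_j,m_j)_{1\le j\le k}$ and $L$ be the corresponding data from Section 5.4, so that the classes cover $\mathbb Z$. We choose two parameters.

- For $\mathcal S_{\mathcal V}$, let $n=|w|\ge1$ and $\kappa=\lfloor(\log_2n)/h\rfloor$.
- For $\mathcal S'_{\mathcal V}$, let $n=w+1$ and $\kappa=2^w$.

In both cases $w<2^n$. We define the solution one group of predicates at a time.

*The clauses $Q^b$.* Only finitely many derivable atoms of $Q^b$ have $K\le\kappa$. To each predicate of $Q^b$ assign the disjunction of $K>\kappa$ and of conjunctions of equalities that list these atoms.

A ground instance with $K>\kappa$ has a true head. In a ground instance with $K\le\kappa$ and a true body, the body atoms are derivable, so the head is derivable and has been listed. Thus $Q^b$ holds. Since $P$ has a certificate, $Q$ is satisfiable. By Lemma 4(iii), the formula for $\mathit{err}(K)$ is just $K>\kappa$.

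*The clauses G0.* For $0\le i\le k+1$, let $\Gamma_i$ be the finite set of configurations in the computation of $\Phi(e,w,i)$. Assign

$$\begin{array}{ll}
\mathit{run}(E,W,I,\bar Y): & \bigwedge_{i=0}^{k+1}\big((E,W,I)=(e,w,i)\to\bigvee_{\bar y\in\Gamma_i}\bar Y=\bar y\big),\\[3pt]
\mathit{item}(E,W,I,A,M): & \bigwedge_{i=0}^{k+1}\big((E,W,I)=(e,w,i)\to(A,M)=\Phi(e,w,i)\big).
\end{array}$$

The clauses G0 hold because the machine is deterministic. These formulas say nothing about the candidates smaller than $w$, of which there may be exponentially many.

*The remaining predicates.* Assign

$$\begin{array}{ll}
\mathit{pow}(A,C): & \bigvee_{i=0}^n(A=i\wedge C=2^i)\ \vee\ (A>n\wedge C>2^n),\\[3pt]
\mathit{rem}(M,X,R): & X\ge0\wedge0\le R<M\wedge\bigwedge_{j=1}^k\big(M=m_j\wedge X<L\to X\equiv R \!\!\pmod{m_j}\big),\\[3pt]
\mathit{clear}(W): & W\le w,\\[3pt]
\mathit{scan}(W,I,X): & W<w\ \vee\ \Big(W=w\wedge0\le X<L\wedge0\le I\le k\\
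& \qquad\qquad\qquad{}\wedge\bigwedge_{j=1}^k\big(I\ge j\to X\not\equiv r_j\!\!\pmod{m_j}\big)\Big).
\end{array}$$

Clauses G1, G2, G3, and G5 hold by inspection. We check the others, assuming in each case that the body is true.

- **G4.** We have $0\le X\le2X+D$. So if $M=m_j$ and $2X+D<L$, then $X\equiv R$, and hence $2X+D\equiv R'\pmod{m_j}$.
- **G6, G7, G8 with $W<w$.** The head is true. The body implies $W\le w$, so only the case $W=w$ remains.
- **G6 with $W=w$.** The *item* atom gives $M=L$, so the head is true.
- **G7 with $W=w$.** We have $0\le I\le k$. The *rem* atom gives $M\ge1$, so the *item* atom gives $I<k$ and $(A,M)=(r_{I+1},m_{I+1})$. As $0\le X<L$, we have $R=X\bmod m_{I+1}$. Since $R\ne A$, the number $X$ avoids class $I+1$ as well.
- **G8 with $W=w$.** The *item* atom gives $I=k$. Then $X$ avoids all the classes, which is impossible.
- **G9.** Since $W\le w<2^n$, the atom $\mathit{pow}(A,W)$ gives $0\le A\le n$ and $W=2^A$. Then $\mathit{pow}(A,W')$ gives $W'=W$, a contradiction.
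- **G10.** Since $W<2^n$, we have $W=2^U$ and $U<n$. Since $U<2^n$, we have $U=2^{hK}$. So $2^{hK}<n$ and $K\le\kappa$, contradicting $\mathit{err}(K)$.
- **G10′.** Since $W\le w<n$, we have $K=2^W\le\kappa$, again contradicting $\mathit{err}(K)$.

We have thus constructed a solution. Its congruences matter only for $0\le X<L$ and $0\le R<m_j$. Replacing them by finite disjunctions of equalities gives a solution without congruences.

It remains to bound the cost of the construction, with congruences, for $\mathcal S_{\mathcal V}$. The numbers $k$ and $|L|$ and the sets $\Gamma_i$ are polynomially bounded in $|P|+n$. The formula for *pow* has size $O(n^2)$. For each clause of $Q^b$, the number of valuations that respect the bounds and have $K\le\kappa$ is at most

$$\kappa(2\kappa+1)^h\le\kappa\,4^{h\kappa}\le\kappa\, n^2 .$$

So the atoms to be listed can be computed bottom-up in polynomial time. ∎

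### 6.2 From solutions to certificates

*Proof of Point 3, and hence of the rest of Point 2.* Consider a solution of size $s$, and let $\varphi(A,C)$ be its formula for *pow*. All constants of $\varphi$ have absolute value at most $2^s$. Let $m\ge1$ be the product of its moduli. Put $i=2s+2$, so that $2^i>2^s(i+1)$.

We claim that $\varphi$ has the same truth value at $(i,2^i)$ and at $(i,2^i+m)$. This is clear for each congruence, and for each inequality $\alpha A+\beta C+\delta\ge0$ with $\beta=0$. If $\beta\ne0$, then at both points

$$|\beta C|\ge2^i>2^s(i+1)\ge|\alpha i+\delta|,$$

where the bars denote absolute values. So the sign of $\beta$ decides the inequality at both points, and the claim follows.

Suppose that $P$ has no certificate smaller than $2^i$. By Lemma 4, the atoms $\mathit{clear}(2^i)$ and $\mathit{pow}(i,2^i)$ are derivable, so they are true in the solution. By the claim, $\mathit{pow}(i,2^i+m)$ is true as well, and G9 is violated. Therefore $P$ has a certificate smaller than $2^i$, that is, of length at most $2s+2$. ∎

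### 6.3 The size of refutations

*Proof of Point 5.* By Lemma 2, $Q$ has a refutation whose size $t'$ is polynomial in $|P|+t$. Its integers have absolute value at most $2^{t'}$. So $\mathit{err}(2^{t'})$ has a derivation of polynomial size, and so does $\mathit{pow}(t',2^{t'})$.

Since $P$ is unsatisfiable, no $w<t'$ is a certificate. For each such $w$, choose $x$ with $0\le x<L$ outside all the corresponding classes. The atom $\mathit{clear}(w+1)$ follows from $\mathit{clear}(w)$ by $k+2$ instances of G6–G8. These need $k+2$ computations of $\Phi$ and $k$ derivations of *rem* atoms, each of the latter with $O(|L|)$ steps. All of them have size polynomial in $|P|+|w|$.

Hence $\mathit{clear}(t')$ has a derivation of polynomial size, and one instance of G10′ completes the refutation. ∎

This concludes the proof of Theorem 2.

## 7 Comparison with Other Methods for Checking Satisfiability

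We now instantiate $\mathcal V$. The first corollary applies, in particular, to Algorithm $\mathcal R$, which is sound by [3, Theorem 5].

**Corollary 1.** *Let $\mathcal A$ be a sound ADT removal algorithm, not necessarily terminating or complete. There is a polynomial-time, sound, and complete ADT removal algorithm whose output on $P$ is solvable if and only if $\mathcal A$ terminates on $P$ with a solvable output. If $\mathcal A$ takes $t$ Turing machine steps and its output has a solution of size $s$, the new output has a solution of size polynomial in $|P|+t+s$.*

*Proof.* Let a certificate be a terminating computation of $\mathcal A$ on $P$ together with a solution of its output. This is a certificate system, so Theorem 2 applies. ∎

We can also match all strategies for applying the rules at once. For this, the semantic premises of R5–R7 must be checkable.

Call a transformation sequence *justified* if it fulfills (U) and each totality or functionality premise either comes with a proof in Peano arithmetic or follows from the modes by the criterion of [3, Section 3]. That criterion says that a conjunction $A_1(X_1;Y_1),\dots,A_k(X_k;Y_k)$ is total and functional, with outputs $Y_1,\dots,Y_k$, if the $Y_i$ are pairwise disjoint and each $Y_i$ is disjoint from $X_1,\dots,X_i$. Conditions (E) and (F) are not required.

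**Corollary 2.** *There is a polynomial-time, sound, and complete ADT removal algorithm whose output on $P$ is solvable if and only if some justified sequence from $P$ removes the ADTs with a solvable result. The output then has a solution of size polynomial in the total size of the sequence, its justifications, and a solution of its result.*

*Proof.* A certificate consists of the level mapping, the sequence written out with its rule instances and justifications, the result, and a solution. It also contains a satisfying valuation for the constraint of each resolvent kept by R2. These valuations can be chosen of polynomial size.

Apart from syntactic checks, one has to verify the entailments in R3 and R7, the unsatisfiability of the constraints discarded by R2 and R4, and the solution. This is the validity of polynomially many constraints, which is in coNP. The certificates are sound by Theorem 1. Now apply Theorem 2. ∎

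For instance, the output of this algorithm on *Member* is solvable, in contrast with Proposition 1.

Other choices of certificates include:

- a catamorphism defined by linear terms, the abstraction it induces, and a solution of that abstraction [8];
- a model of $P$ written in any language for which checking a model is in coNP, such as quantifier-free formulas over a fixed signature of pure ADTs [7], or deterministic finite tree automata [9];
- a proof in Peano arithmetic that $P$ has no refutation, which may use induction and auxiliary lemmas.

A finite union of certificate systems is a certificate system. Thus, one algorithm covers all these methods together with those of Corollary 2.

The next theorem shows that no ADT removal algorithm can go further than the family $\mathcal S_{\mathcal V}$. We say that an algorithm *makes $P$ solvable* if it terminates on $P$ with a solvable output.

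**Theorem 4.** *Consider inputs without modes. For a class $\mathcal K$ of such inputs, the following are equivalent:*

(i) *$\mathcal K$ is recursively enumerable and all its members are satisfiable;*

(ii) *$\mathcal K$ is the class of inputs made solvable by some sound ADT removal algorithm;*

(iii) *$\mathcal K$ is the class of inputs made solvable by some polynomial-time, sound, and complete ADT removal algorithm.*

*Proof.* Assume (i). The accepting computations of a semi-decision procedure for $\mathcal K$ form a certificate system, so Theorem 2 gives (iii). Clearly, (iii) implies (ii). Assume (ii). The members of $\mathcal K$ are satisfiable by soundness, and $\mathcal K$ can be enumerated by enumerating computations and candidate solutions. ∎

The satisfiable inputs are not recursively enumerable, because their complement is and satisfiability is undecidable. So undecidability does exclude a sound algorithm that makes *every* satisfiable input solvable.

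The class coNP in Definition 1 is also the largest possible, in the following sense. For every sound polynomial-time ADT removal algorithm, the solutions of its outputs are themselves a certificate system. Hence any kind of evidence for satisfiability that such an algorithm turns into polynomial-size solutions can be replaced by polynomial-size certificates checkable in coNP.

## 8 Related Work and Conclusions

The rules, Conditions (U), (E), and (F), and Theorem 1 are due to De Angelis et al. [3]. Their earlier Elimination Algorithm [2] preserves satisfiability in both directions. It is proved to terminate when the clauses have disjoint quasi-descending slice decompositions and the goals, whose atoms have distinct variables as arguments, have no sharing cycles. That paper also suggests removing repeated ADT variables by means of equality predicates. Procedure *Flatten* applies this idea to all ADT arguments. Theorem 3 adds the observation that differential replacement by an injective code then always applies and always fulfills (F).

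Later work attaches catamorphisms to the program predicates [4,5], and our definitions $D_p$ have the same shape. The algorithm of [4] treats contracts specified by catamorphisms. The algorithm of [5] obtains equisatisfiability by keeping predicates with ADT arguments next to their ADT-free approximations. Katsura et al. [8] synthesize catamorphisms into integer tuples and obtain a sound abstraction that may have spurious refutations. Our predicates $\mathit{rng}_\tau$ correspond to their admissibility predicates. Proposition 1 limits abstractions of this kind when solutions must be definable in LIA. It is an elementary instance of the known fact that Presburger arithmetic lacks the independence property. It does not apply to the catamorphisms with extra parameters used in [4,5].

Esen, Rümmer, and Weber [6] give sound and complete encodings of heap programs into integer programs with uninterpreted predicates, and show experimentally that they are useful. They also note that Gödel encodings exist but call for nonlinear invariants. Their notion of correctness is equi-safety, which corresponds to Point 1 of Theorem 2. Points 2–4 additionally control the existence and size of definable models.

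The closest precedent for Procedure *Guard* lies in undecidability proofs for invariant inference by Padon et al. [11], Monniaux [10], and Shoham [13]. In particular, Shoham runs a counter machine alongside a safe program that has no linear invariant, so that a linear invariant exists exactly when the machine halts. We borrow this mechanism, with the search for a certificate as the machine, and G9 plays the role of the safe program. The qualitative statement of Theorem 4 is in the spirit of the universality of effectively inseparable pairs [14]. The polynomial bound needs further ingredients: the rapidly growing threshold in G10, a solution that ignores all candidates but one, and the residue classes of [15], which let a solution absorb a coNP check. Definition 1 adapts the proof systems of Cook and Reckhow [1].

We have shown that ADT removal can be made polynomial-time, sound, and complete without losing any input that Algorithm $\mathcal R$ makes solvable. The algorithms have not been implemented. They move the search for a proof from the transformation to the solver, and nothing proved here makes that search easier. We have also obtained the polynomial bounds on solutions and on refutations for two different variants. Whether a single transformation can achieve both, with quantifier-free solutions, remains open.
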